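# Predictive States of Generic Non-linear Systems: A Sharp Window Length and Near-Parametric Learning in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive state methods rest on two assumptions: that the law of a short window of future observations determines the belief state, and that the training data excite this state in every direction. We prove both, in quantitative form, for generic non-linear systems. The systems have bounded, non-degenerate dynamics on $\mathbb R^d$, a bounded sensor with $p$ outputs, and Gaussian process and observation noise. For almost every smooth sensor, the law of $k$ observations determines the infinite-dimensional belief with Hölder exponent $1-o(1)$ if and only if $kp>d$. For such windows, a two-stage regression on polylogarithmically many random Fourier features learns the system from one open-loop trajectory of length $N$ in time $N\,\mathrm{polylog}\,N$. Its predictive densities have expected $L^1$ error $N^{-1/2+\eta}$ for any fixed $\eta>0$, uniformly over time and over all closed-loop test policies. The exponent does not depend on the dimension, and no local optimization is used.

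## 1 Introduction

| Result | Continuous state | Process noise | Window proved sufficient | Rate for learned predictions | No non-convex search |
|---|---|---|---|---|---|
| Classical delay embedding | ✓ | × | ✓ | × | n/a |
| Spectral learning of HMMs | × | ✓ | × | ✓ | ✓ |
| Likelihood methods for tabular revealing POMDPs | × | ✓ | × | ✓ | × |
| RFF-PSR before refinement | ✓ | ✓ | × | × | ✓ |
| **This paper** | ✓ | ✓ | ✓ | ✓ | ✓ |

*Table 1: What is guaranteed by several approaches to partially observed systems. The first and last rows hold for generic sensors.*

An agent that acts on a noisy physical system usually measures only a few functions of its state. It needs a model that predicts these measurements under policies it has not yet tried, and it needs to fit that model without solving a non-convex problem.

Hefny, Downey and Gordon (2018) proposed the RFF-PSR for this purpose. Its state is the conditional law of the next $k$ observations given the next $k$ actions, and its parameters are learned by two-stage regression. Their guarantee assumes that the system is $k$-observable, that a linear map extends the window by one step, and that the training policy explores sufficiently. It then bounds the error in that linear map. This leaves open which non-linear systems satisfy the assumptions, for which $k$, and how accurate the resulting filter is.

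There are three obstacles. First, process noise makes the belief infinite-dimensional, so embedding theorems for finite-dimensional sets do not apply. Second, injectivity is not enough for learning. The map from beliefs to window laws contains a Gaussian convolution, and inverting such maps often gives only logarithmic rates. For the systems studied here, no window gives the Lipschitz inverse assumed in finite-state theory. Third, the learned update is applied repeatedly, under a policy different from the one that produced the data.

The contributions of this work are as follows. (1) We determine the shortest window whose law gives the belief with a nearly Lipschitz inverse. For almost every scalar sensor it has length $d+1$ (Section 3.2). (2) We show that the same number of past observations, collected under random actions, provides sufficient exploration (Appendix B). (3) We give a closed-form learning algorithm with near-linear running time (Section 4.2). (4) We prove that its predictions converge at a near-parametric rate under every test policy (Section 4.3).

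## 2 Related Work

Predictive state representations were introduced by Littman, Sutton and Singh (2001). Hsu, Kakade and Zhang (2012) gave finite-sample guarantees for spectral learning under rank and conditioning assumptions. Boots, Gretton and Gordon (2013) extended predictive states to kernel embeddings, and Hefny, Downey and Gordon (2015; 2018) developed the regression view and its approximation by the random features of Rahimi and Recht (2007). The algorithm below is a simple member of this family. What is new is the proof that it works without assuming observability, finite rank or excitation.

A second line of work assumes a Lipschitz inverse from observation laws to beliefs (Jin et al. 2020; Liu et al. 2022; Golowich, Moitra and Rohatgi 2022). In filtering theory, van Handel (2009) uses the qualitative version of this assumption. Wieck-Sosa and Shalizi (2026) identify predictive states by random Fourier features and obtain convergence rates. They assume that the predictive state is finite-dimensional and is determined by the law of a finite window.

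The closest results that *prove* a window sufficient are delay embedding theorems. For deterministic dynamics and a generic scalar sensor, $2d+1$ observations determine the state (Takens 1981; Sauer, Yorke and Casdagli 1991), and $d+1$ suffice outside a null set of states (Barański, Gutman and Śpiewak 2020). Stark et al. (2003) treat stochastic forcing, with an embedding that depends on the realized noise. Botvinick-Greenhouse et al. (2024) lift the deterministic embedding to probability measures. These results do not bound the error in recovering a belief when the process noise is unobserved.

Several of our tools are borrowed. Random perturbations at many scales appear in Hunt and Kaloshin (1999). Combining a net with a small-ball estimate is the method of Sauer, Yorke and Casdagli (1991). Moment matching for Gaussian mixtures underlies the near-parametric rates of Ghosal and van der Vaart (2001). The entropy contraction that controls long runs of the filter is due to Boyen and Koller (1998).

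## 3 Formulation

We write $\varphi$ for the standard Gaussian density and $\varphi_\tau$ for the centered Gaussian density with covariance $\tau^2I$. The symbol $|\cdot|$ denotes the Euclidean norm. The symbol $\|\cdot\|$ denotes the $L^1$ norm of a function, the total variation norm of a measure, or an induced operator norm. The positive constants $C,c$ may change from line to line. They may depend on the system and the window length, but never on the sample size, the time, the policy or the polynomial degree $D$ used in the proofs.

### 3.1 Model Definition

We consider systems
$$
o_t=g(x_t)+\tau\epsilon'_t,\qquad x_{t+1}=f(x_t,a_t)+\epsilon_t ,
$$
with hidden state $x_t\in\mathbb R^d$, observation $o_t\in\mathbb R^p$, noise level $\tau>0$, and independent standard Gaussian vectors $\epsilon_t,\epsilon_t'$. Any non-singular process noise covariance reduces to this case by a linear change of hidden coordinates. The action $a_t\in\mathcal A$ is chosen after $o_t$ is seen. The learner does not know $f$, $g$ or $\tau$.

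**Condition 1 (Dynamics).** The map $f$ is measurable and takes values in a ball $Z=\{|z|\le b\}$. For some known action $a_0$, the map $f_0=f(\cdot,a_0)$ is $C^2$ with bounded first and second derivatives, and for some $c>0$ and all large $R$,
$$
\operatorname{vol}\{x:\ |x|\le R,\ |\det\nabla f_0(x)|\ge R^{-1/c}\}\ge cR^d .
$$

The volume requirement holds for almost every $f_0$ (Appendix A). The map $f_0$ need not be injective or contracting.

**Condition 2 (Actions).** Either $\mathcal A$ is finite, or $\mathcal A=[-1,1]^{d_A}$ and the maps $f(x,\cdot)$ extend holomorphically to a fixed complex neighborhood of $\mathcal A$, with a bound uniform in $x$.

Sensors belong to $C_b^\infty(\mathbb R^d;\mathbb R^p)$, the space of smooth maps that are bounded together with each derivative. "Almost every" refers to prevalence (Hunt, Sauer and Yorke 1992). A property holds for almost every sensor if it holds on a Borel set that contains $g_0+\tilde g$ almost surely for **every** $g_0$, where $\tilde g$ is a random sensor with a fixed, compactly supported law. Such sets are dense. In finite dimensions they are exactly the sets of full Lebesgue measure.

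For a signed measure $\nu$ on $Z$, let $\mathsf S\nu=\varphi*\nu$. We call
$$
\mathcal B=\{\mathsf S\nu:\ \nu\text{ a probability measure on }Z\}
$$
the set of *beliefs*. For $t\ge2$, it contains the law of $x_t$ given $o_{1:t-1},a_{1:t-1}$ under every policy.

### 3.2 The Length of the Predictive State

Let $\mathsf O_k^{\mathbf a}u$ be the density of $o_{1:k}$ when $x_1$ has density $u$ and the actions $\mathbf a\in\mathcal A^{k-1}$ are applied. This is linear in $u$. We write $\mathsf O_k$ when all actions equal $a_0$.

**Theorem 1.**

(a) *Assume Condition 1 and $kp>d$. For almost every sensor there are $C,\delta_0>0$ such that, for all $u,u'\in\mathcal B$ and $0<\delta<\delta_0$,*
$$
\|\mathsf O_ku-\mathsf O_ku'\|\le\delta\quad\Longrightarrow\quad\|u-u'\|\le\delta^{\,1-C/\sqrt{\log\log(1/\delta)}} .
$$

(b) *Let $f,g$ be any bounded measurable maps, let $\mathcal A$ be finite, and let $0<\beta\le1$. Consider the assertion that, for some constant $K$,*
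$$
\|u-u'\|\le K\max_{\mathbf a}\|\mathsf O^{\mathbf a}_k(u-u')\|^\beta\qquad\text{for all }u,u'\in\mathcal B. \tag{1}
$$
*If $kp<d$, it is false for every $\beta$. If $kp=d$, it is false for all $\beta$ close enough to $1$. For $\beta=1$ it is false for every $k$.*

The distance $\|u-u'\|$ bounds the distance between the laws of the entire future, under any policy. So a window of length $\lfloor d/p\rfloor+1$, observed under a single open-loop action sequence, determines all closed-loop predictions with almost no loss of accuracy. Parts (a) and (b) together show that no shorter window does so.

## 4 Learning with Random Fourier Features

The training data are one trajectory of length $N+2k$, with an arbitrary initial state and independent actions drawn from the uniform distribution $\varrho$ on $\mathcal A$. Let $\mu\in\mathcal B$ be the stationary density of the state under this blind policy. Put $\ell=\lceil\log N\rceil$.

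### 4.1 Features

Draw $m=\ell^{2kp+2}$ independent standard Gaussian frequencies $\omega_i\in\mathbb R^{kp}$ and set
$$
\psi(o_{1:k})=\big(1,\ (\cos(\omega_i\cdot o_{1:k}),\ \sin(\omega_i\cdot o_{1:k}))_{i\le m}\big).
$$

Single actions and observations are represented by two finite-rank kernels.

- $K_A(a,a')$ is the kernel of an orthogonal projection in $L^2(\varrho)$. Its range consists of all functions if $\mathcal A$ is finite, and of the polynomials of degree at most $\ell^2$ in each variable otherwise.
- $K_O(o,o')$ is the kernel of the orthogonal projection in $L^2([-\ell,\ell]^p)$ onto the span of $e^{\mathrm i\pi j\cdot o/\ell}$, for $j\in\mathbb Z^p$ with $|j|_\infty\le\ell^2$. It is zero outside the cube.

The history and future features at time $t$ are
$$
\psi^h_t=\psi(o_{t-k:t-1})\prod_{s=t-k}^{t-1}K_A(a_0,a_s),\qquad
\psi^o_t=\psi(o_{t:t+k-1})\prod_{s=t}^{t+k-2}K_A(a_0,a_s).
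$$
The weights convert averages over random actions into predictions under $a_0$.

### 4.2 Regression and Filtering

**Algorithm 1.** The inputs are the trajectory, a window length $k$ and a parameter $\lambda>0$.

1. **S1 (moments).** Averaging over $t=k+1,\dots,k+N$, compute
$$
\hat v=\operatorname{avg}\psi_t^o,\qquad \hat\Sigma=\operatorname{avg}\psi^o_t\psi_t^{h\top},\qquad
\hat\Sigma(o,a)=\operatorname{avg}K_O(o,o_t)K_A(a,a_t)\,\psi^o_{t+1}\psi_t^{h\top}.
$$
2. **S2 (ridge regression).** Set
$$
\hat W(o,a)=\hat\Sigma(o,a)\,\hat\Sigma^\top(\hat\Sigma\hat\Sigma^\top+\lambda^2I)^{-1}.
$$
3. **Prediction.** At test time $t$, put $t_0=\max(1,t-\ell^2)$. Output the density $\hat P_t(o)$ proportional to the positive part of the first coordinate of
$$
\hat W(o,a_0)\,\hat W(o_{t-1},a_{t-1})\cdots\hat W(o_{t_0},a_{t_0})\,\hat v .
$$
If this positive part vanishes identically, output any fixed density.

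This is instrumental variable regression with unwhitened history features as instruments. It differs from the RFF-PSR in using neither PCA, kernel Bayes' rule nor gradient refinement.

The function $\hat\Sigma(o,a)$ is stored through its $\ell^C$ coefficients in the bases of $K_O$ and $K_A$. Training therefore takes one pass, $N\ell^C$ arithmetic and trigonometric operations, and $\ell^C$ memory. Each predictive density is computed, up to its normalizing constant, in $\ell^C$ operations.

### 4.3 Theoretical Guarantees

Let $P_t$ be the true density of $o_t$ given $o_{1:t-1},a_{1:t-1}$. A test policy $\pi$ may be randomized and may depend on the entire observed history.

**Theorem 2.** *Assume Conditions 1 and 2 and $kp>d$. For almost every sensor and every $\eta\in(0,1/2)$ there is $N_0$ such that the following holds for $N\ge N_0$. With probability at least $1-1/N$, Algorithm 1 with $\lambda=N^{-1/2+\eta/2}$ satisfies*
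$$
\mathbb E^\pi\|\hat P_t-P_t\|\le N^{-1/2+\eta}
$$
*simultaneously for all test policies $\pi$, all initial laws of the test state, and all $t\ge\ell^2+2$.*

*If the test state starts from $\mu$, the bound holds for all $t\ge1$. In that case, for every policy and horizon $H$, the learned and true laws of $H$-step trajectories are within $HN^{-1/2+\eta}$ in total variation norm.*

The exponent $1/2$ is that of estimating a single scalar, such as an offset added to $g$. Here it is approached with two unknown functions and a hidden state of any fixed dimension.

## 5 Conclusion

For generic systems with bounded dynamics and Gaussian noise, the assumptions behind predictive state learning can be proved to the accuracy that learning requires. The window must contain more scalar measurements than the hidden state has dimensions. Once it does, blind exploration and ridge regression give near-parametric prediction under every policy.

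The guarantees are asymptotic. We do not give a practical value of $N_0$, and the power of $\log N$ in the running time grows with the dimension. The proof does not cover unbounded dynamics, saturating maps that violate Condition 1, or genericity within a class of analytic sensors.

## A Examples of Admissible Dynamics

Suppose $f_0$ is $C^2$, is periodic under a full-rank lattice, and has a non-singular Jacobian at one point. Then its Jacobian determinant is bounded away from zero on a set of positive density, so the volume requirement holds. For example, $f(x,a)=\sin(Bx+B'a)$, with $B$ invertible and the sine taken entrywise, satisfies Conditions 1 and 2.

More generally, take any bounded $C^2$ map $f_0$ with bounded first and second derivatives, and draw $\theta$ uniformly from $[0,1]$. We claim that $f_0(x)+\theta\sin x$ almost surely satisfies the volume requirement.

The set $Y=\{x:|\prod_i\cos x_i|\ge1/2\}$ has positive density. For $x\in Y$, the Jacobian determinant is a polynomial of degree $d$ in $\theta$ whose leading coefficient has modulus at least $1/2$. Its modulus is below $R^{-d}$ only if $\theta$ is within $2/R$ of a root. By Markov's inequality, the probability that this happens on half of $Y\cap\{|x|\le R\}$ is at most $C/R$. The Borel–Cantelli lemma along $R=2^j$ proves the claim.

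## B Theoretical Analysis

For $u\in L^1(\mathbb R^d)$, define
$$
\mathsf M_ou=\varphi_\tau(o-g(\cdot))\,u,\qquad \mathsf T_au=\mathsf S\big(f(\cdot,a)_\#u\big),\qquad \mathsf A(o,a)=\mathsf T_a\mathsf M_o ,
$$
where $\#$ denotes pushforward. The future and history operators are
$$
\mathsf Fu=\int\psi\;\mathsf O_ku\;do_{1:k},\qquad
\mathsf Rw=\int (w\cdot\psi)\;\mathsf A(o_k,a_0)\cdots\mathsf A(o_1,a_0)\mu\;do_{1:k}.
$$
In the next proposition, $\mu$ can be any fixed belief that does not depend on $g$. The stationary density of a blind policy is such a belief.

**Proposition 3 (Observability and exploration).** *Assume Condition 1 and $kp>d$. For almost every sensor there is $C$ such that the following holds for all large integers $D$, with $\kappa_D=\exp(CD\sqrt{\log D})$. Suppose the frequencies of $\psi$ that lie in the unit ball form a $1/(2D^2)$-net of that ball. Then:*

(i) *There is a linear map $\mathsf E$ into $L^1$ with $\|\mathsf E\|\le\kappa_D$ such that $\|\mathsf{EFS}\nu-\mathsf S\nu\|\le\kappa_DD^{-D/2}\|\nu\|$ for every signed measure $\nu$ on $Z$.*

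(ii) *For every such $\nu$ there is $w$ with $|w|\le\kappa_D\|\nu\|$ and $\|\mathsf Rw-\mathsf S\nu\|\le\kappa_DD^{-D/2}\|\nu\|$.*

The essential point is that $\log\kappa_D=o(D\log D)$. The cost of inversion is thus smaller than every positive power of the inverse approximation error.

We derive Proposition 3 from a statement about noiseless sensor values. Take $k=\lfloor d/p\rfloor+1$, so that $(k-1)p\le d<kp$. Set
$$
n=\big\lceil(2(D+1)^d)^{1/(kp)}\big\rceil,\qquad L_i=2dn\ \ (i<k),\qquad L_k=D .
$$
Since $kp>d$,
$$
n\log^CD=o(D)\quad\text{for every }C. \tag{2}
$$

Define disjoint sets of multi-indices, each of size $n^p$, by
$$
I_t=\{j\in\mathbb Z_{\ge0}^p:\ (t-1)n<j_1\le tn,\ \ j_2,\dots,j_p<n\}.
$$
Let $\mathcal Q_i^-$ be spanned by the monomials in $y_1,\dots,y_i\in\mathbb R^p$ in which the exponent of each $y_t$ lies in $I_t$. Let $\mathcal Q_i^+$ be the same space with $I_{i+1-t}$ in place of $I_t$. Put $\mathcal Q_0^\pm=\mathbb R$. These spaces carry the Euclidean norm of the coefficients.

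Let $\mathcal P_L$ be the polynomials on $\mathbb R^d$ of degree at most $L$. Fix $u_0\in\mathcal B$, run the system under $a_0$, and write $y_t=g(x_t)$. On $\mathcal P_{L_i}\times\mathcal Q_i^\pm$ define the bilinear forms
$$
\Lambda_i^+(r,q)=\int r(x)\varphi(x)\,\mathbb E[q(y_{1:i})\mid x_1=x]\,dx,
$$
$$
\Lambda_i^-(r,q)=\mathbb E_{x_1\sim u_0}\big[q(y_{1:i})\,(r\varphi)(f_0(x_i))\big].
$$
For $\Lambda_i^-$, the norm of $r$ is its coefficient norm. For $\Lambda_i^+$, it is the coefficient norm of $x\mapsto r(\sqrt{L_i}\,x)$. Our choices give
$$
\dim\mathcal P_{L_i}\ge2\dim\mathcal Q_i^\pm\quad(i<k),\qquad \dim\mathcal Q_k^\pm\ge2\dim\mathcal P_D. \tag{3}
$$
Let $\sigma_i^\pm$ be the least singular value of $\Lambda_i^\pm$. This is the minimum, over unit vectors of the smaller space, of the maximum over unit vectors of the larger space.

**Proposition 4.** *Under Condition 1, for almost every sensor there is $C$ such that $\sigma_k^\pm\ge\exp(-CD\sqrt{\log D})$ for all large $D$.*

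## C Proofs of Theorems

The proof of Proposition 4 adds one observation at a time. Each step shows that $\Lambda_i(r,q)$ responds to a perturbation of the sensor, whatever the pair $(r,q)$, and then converts this into a bound on $\sigma_i$. The same sensor acts at every time, so responses from different times could cancel. The disjoint exponent sets $I_t$ prevent this. We first collect the tools.

### C.1 Preliminaries

We use three standard facts about a polynomial $r$ of degree at most $L$, with $L\ge1$, in a fixed number $d'$ of variables.

- **(P1)** If $V$ is a convex body and $Y\subset V$ has positive volume, then $\sup_V|r|\le(4d'\operatorname{vol}V/\operatorname{vol}Y)^L\sup_Y|r|$ (Brudnyi and Ganzburg 1973).
- **(P2)** On a ball $V$ of radius $\rho$, $\sup_V|\nabla r|\le L^2\rho^{-1}\sup_V|r|$ (Kellogg 1928). Hence $V$ contains a ball of radius $\rho/(4L^2)$ on which $|r|\ge\frac12\sup_V|r|$.
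- **(P3)** The coefficient norm of $r$ and its supremum on the unit ball are within a factor $C^L$ of each other.

**Lemma 5 (Moment truncation).** *Let $\nu$ be a signed measure on a fixed ball.*

(a) *There is $r\in\mathcal P_D$ with $\|\varphi*\nu-r\varphi\|\le C^DD^{-D/2}\|\nu\|$.*

(b) *If $\int r\varphi\,d\nu=0$ for all $r\in\mathcal P_D$, then $\|\varphi*\nu\|\le C^DD^{-D/2}\|\nu\|$.*

*Proof.* Write $\varphi(x-z)=(2\pi)^{d/2}\varphi(x)\varphi(z)e^{x\cdot z}$ and truncate the exponential series at order $D$. For $|z|\le b$, the $L^1(dx)$ error is at most
$$
\int\varphi(x)\frac{(b|x|)^{D+1}e^{b|x|}}{(D+1)!}\,dx\le C^DD^{-D/2}.
$$
Integrating the truncated kernel against $\nu$ gives a function $r\varphi$ with $r\in\mathcal P_D$. Under the hypothesis of (b), this function is zero. ∎

**Lemma 6 (Propagation of smallness).** *Let $G$ be entire on $\mathbb C^d$ with $|G(w)|\le e^{|w|^2}$. Suppose $|G(w_0)|\ge s$ at a point $w_0$ of the closed unit polydisc, where $0<s\le1/2$. Then for every real ball $B(x,\rho)$ with $\rho\le1/2$ and center in a fixed bounded set,*
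$$
\sup_{B(x,\rho)}|G|\ge s^{C\log(1/\rho)} .
$$

*Proof.* Let $P$ be the Taylor polynomial of $G$ at $x$ of degree $L$. By (P3) and rescaling, there is a constant $C_1\ge\max(1,|w_0-x|)$ such that
$$
|P(w_0)|\le(C_1/\rho)^L\sup_{B(x,\rho)}|P| .
$$
Cauchy's estimate on complex lines through $x$ gives $|G(w)-P(w)|\le C_2(|w-x|/(2C_1))^L$ for $|w-x|\le C_1$, with a constant $C_2\ge1$. Therefore
$$
s\le(C_1/\rho)^L\sup_{B(x,\rho)}|G|+2C_22^{-L}.
$$
Take $L=\lceil\log_2(4C_2/s)\rceil$. ∎

**Lemma 7 (From sensitivity to conditioning).** *Let $\theta$ be uniform on $[-1,1]^M$. Let $X(\theta)$ be a real $m_1\times m_2$ matrix with $m_1\ge2m_2$, whose entries are polynomials of degree at most $\Delta$, and suppose $\|X(\theta)\|\le K$ on the cube. Let $\mathcal G$ be the set of $\theta$ at which $|\nabla_\theta(u^\top Xv)|\ge s>0$ for all unit vectors $u,v$. Then for $0<t\le K$,*
$$
\Pr\big(\theta\in\mathcal G,\ \sigma_{\min}(X)\le t\big)\le12K\Delta^2M^3t/s^2 .
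$$

*Proof.* Fix a unit vector $v$. On $\mathcal G$, the Jacobian $J$ of $\theta\mapsto X(\theta)v$ satisfies $JJ^\top\succeq s^2I$. By the Cauchy–Binet formula, some $m_1\times m_1$ minor of $J$ has modulus at least $(s/\sqrt M)^{m_1}$.

Choose $m_1$ coordinates, in one of at most $M^{m_1}$ ways, and fix the others. By Bézout's theorem, every value of the resulting polynomial map on $\mathbb R^{m_1}$ has at most $\Delta^{m_1}$ non-singular preimages. By the area formula, the set where the chosen minor is that large and $|Xv|\le2t$ has volume at most $(4t\Delta\sqrt M/s)^{m_1}$. Hence
$$
\Pr(\theta\in\mathcal G,\ |Xv|\le2t)\le\rho^{m_1},\qquad\rho=2t\Delta M^{3/2}/s .
$$

The unit sphere in $\mathbb R^{m_2}$ has a $(t/K)$-net of size at most $(3K/t)^{m_2}$. If $\sigma_{\min}(X)\le t$, then $|Xv|\le2t$ for some $v$ in this net. The claimed bound equals $3K\rho^2/t$, and we may assume it is below $1$. Then $\rho<1$, and the union bound gives
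$$
(3K/t)^{m_2}\rho^{m_1}\le(3K\rho^2/t)^{m_2}\le3K\rho^2/t .\qquad∎
$$

### C.2 The Random Sensor

Fix a smooth $\zeta:\mathbb R^d\to[0,1]$ that equals $1$ on $[-1,1]^d$ and is supported in $(-2,2)^d$. Let
$$
g(x)=g_0(x)+\sum_{l\ge2}\gamma_l\sum_{z\in\mathbb Z^d,\ |z|_\infty\le4^l}\theta_{l,z}\,\zeta(2^lx-z),\qquad\gamma_l=2^{-l\sqrt{\log l}},
$$
where the $\theta_{l,z}$ are independent and uniform on $[-1,1]^p$.

At each level $l$ the bumps have bounded overlap, and $\gamma_l$ decays faster than every exponential. The series therefore converges with all derivatives, uniformly in $\theta$. Its law is supported on a continuous image of a product of cubes, which is compact in $C_b^\infty$. If $2^l\ge D$, then at every point of $[-D,D]^d$ some bump of level $l$ equals $1$.

In this subsection and the next, constants may depend on $g_0$ but not on $\theta$.

Consider families $(A_j)$ indexed by the multi-indices $j\in\mathbb Z_{\ge0}^p$ of total degree at most $(k+p)n$. Call a family *admissible* if each $A_j$ is entire on $\mathbb C^{2d}$, real on $\mathbb R^{2d}$, and bounded by $e^{D^3}$ on the polydisc of radius $2D$. Put $C_*=8d+p+5$.

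**Lemma 8 (No approximate relations).** *Fix $C'\ge1$. For large $D$ and any given $s\in[e^{-D^2},1]$, the following holds with probability at least $1-e^{-D}$, simultaneously for all admissible families. If $\max_j|A_j(x,f_0(x))|\ge s$ at $D^{C_*}$ points of $[-D,D]^d$ with mutual distances at least $D^{-C'}$, then*
$$
\max_{x\in[-D,D]^d}\Big|\sum_jA_j(x,f_0(x))\,g(x)^j\Big|\ge s\,e^{-n\log^2D}.
$$

*Proof.* Write each $A_j$ as a power series in the variables divided by $D$. The coefficient of index $\alpha$ is at most $e^{D^3}2^{-|\alpha|}$. Truncate at total degree $D^4$ and round the coefficients to multiples of $e^{-2D^3}$. For large $D$ this gives a deterministic collection of at most $\exp(D^{C_*-1})$ families that approximates every admissible family to within $e^{-D^3}$ on $[-D,D]^{2d}$.

Take a member $\tilde A$ of the collection for which $\max_j|\tilde A_j(x,f_0(x))|\ge s/2$ at $D^{C_*}$ points separated as in the statement. Fix such points. They do not depend on $g$.

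Let $l=\lceil(C'+1)\log_2D\rceil$. For each point, choose a bump of level $l$ that equals $1$ there. It vanishes at the other points. Conditionally on all remaining coefficients, the values of $g$ at the chosen points are independent. Each is uniform on a cube of half-side $\gamma_l$ inside a fixed bounded set.

At each chosen point, apply (P3) and (P1) to the polynomial $y\mapsto\sum_j\tilde A_j(x,f_0(x))y^j$. On at least half of the small cube, its modulus is at least
$$
s\,(\gamma_l/C)^{Cn}\ge2s\,e^{-n\log^2D},
$$
because $\log(1/\gamma_l)=o(\log^2D)$. The probability that this bound fails at every chosen point is at most $2^{-D^{C_*}}$. A union bound over the collection costs at most $e^{-D}$.

Finally, replacing $\tilde A$ by a family it approximates changes the sum by at most $e^{-D^3+Cn}\le s\,e^{-n\log^2D}$. ∎

Since the lemma is uniform over families, it applies to families that themselves depend on $g$.

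### C.3 Proof of Proposition 4

Fix a sign and omit it when possible. We prove by induction on $i$ that, for large $D$ and outside an event of probability $2i/D^2$,
$$
\sigma_i\ge\exp(-n\log^CD)\quad(i<k),\qquad\sigma_k\ge\exp(-CD\sqrt{\log D}). \tag{4}
$$
The Borel–Cantelli lemma then gives the required bound almost surely. The set of sensors satisfying it is Borel, because each $\sigma_k$ is continuous in $g$.

In Steps 1 to 3, $r$ and $q$ are arbitrary unit vectors. If $i>1$, we work on the event that (4) holds for $i-1$.

**Step 1: the derivative with respect to the sensor.** In the $+$ case, for all complex $x$,
$$
|r(x)|\le e^{CL_i}\big(1+|x|/\sqrt{L_i}\big)^{L_i}\le e^{CL_i+\sqrt{L_i}|x|}.
$$
So the $L^1$ norm, the supremum and the Lipschitz constant of $r\varphi$ on $\mathbb R^d$ are at most $e^{CL_i}$. In the $-$ case, the supremum and Lipschitz constant of $r\varphi$ on $Z$ obey the same bound.

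Replace $g$ by $g+\varepsilon\xi\mathbf e_1$, where $\xi$ is a bounded scalar function and $\mathbf e_1$ is the first coordinate vector. The product rule and the Markov property give
$$
\frac{d\Lambda_i(r,q)}{d\varepsilon}\Big|_{\varepsilon=0}=\int\xi\,\Gamma\,dx,\qquad
\Gamma(x)=\sum_{j\in I_1\cup\dots\cup I_i}j_1\,A_j(x,f_0(x))\,g(x)^{j-\mathbf e_1}.
$$
Each exponent $j$ belongs to exactly one time $t$. The function $A_j(x,z)$ is a sum over the monomials of $q$ with exponent $j$ at that time. Each term is the coefficient of the monomial times a product $\Phi_1(x)\Phi_2(z)$, where:

- $\Phi_1$ is the density of $x_t$, weighted by the earlier factors. It is $r\varphi$, or $u_0$, or $\mathsf S\nu$ with $\|\nu\|\le e^{CL_i}$.
- $\Phi_2$ is the conditional expectation of the later factors given $f_0(x_t)=z$. It is $1$, or $r\varphi$, or the convolution of $\varphi$ with a function bounded by $e^{CL_i}$.

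For complex $w$ we have $|\varphi(w)|=\varphi(\operatorname{Re}w)e^{|\operatorname{Im}w|^2/2}$. Hence each $A_j$ is entire and bounded by $e^{CD^2}$ on the polydisc of radius $2D$. The family $(j_1A_j)$, indexed by $j-\mathbf e_1$ and padded with zeros, is therefore admissible. The same descriptions, with the Lipschitz bounds on $f_0$ and $g$, give
$$
\operatorname{Lip}(\Gamma)\le e^{CL_i}. \tag{5}
$$

**Step 2: one coefficient factors.** The exponents in $I_i$ belong to $y=y_1$ in the $+$ case and to $y=y_i$ in the $-$ case. Write $q=\sum_{j\in I_i}y^jq_j$ with $q_j\in\mathcal Q_{i-1}$, and choose $j$ with $|q_j|\ge n^{-p/2}$. For this $j$,
$$
A_j(x,z)=(r\varphi)(x)\,G(z)\quad(+),\qquad A_j(x,z)=G(x)\,(r\varphi)(z)\quad(-),
$$
where $G$ is entire and $|G(w)|\le e^{Cn+|w|^2}$.

We claim that $|G|\ge\exp(-n\log^CD)$ somewhere in the unit polydisc. For $i=1$, $G$ is $q_j$ or $q_ju_0$, and the claim holds at the origin.

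For $i>1$ we have $G=\varphi*\chi$ for a signed measure $\chi$. In the $+$ case, $\chi$ has the bounded density $\mathbb E[q_j(y_{1:i-1})\mid x_1=x]$. In the $-$ case, $\chi$ is the law of $f_0(x_{i-1})$ weighted by $q_j(y_{1:i-1})$. In both cases,
$$
\int r'\varphi\,d\chi=\Lambda_{i-1}(r',q_j),\qquad \partial^\alpha G(0)=\int \mathrm{He}_\alpha\,\varphi\,d\chi ,
$$
where $\mathrm{He}_\alpha$ is the monic Hermite polynomial.

By the induction hypothesis, the first integral is at least $\exp(-n\log^CD)$ for some unit $r'\in\mathcal P_{2dn}$. The Hermite coefficients of $r'$ have absolute sum at most $e^{Cn\log D}$. So $|\partial^\alpha G(0)|\ge\exp(-n\log^CD)$ for some $|\alpha|\le2dn$. Cauchy's estimate, with $\alpha!\le e^{Cn\log D}$, proves the claim.

Applying Lemma 6 to $e^{-Cn}G$ gives the following statement.

> $(*)$ For every fixed $C''$, each real ball of radius $D^{-C''}$ in a fixed bounded set contains a point where $|G|\ge\exp(-n\log^CD)$.

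**Step 3: this coefficient is large at many points.** We first find a ball $U\subset[-D,D]^d$ of radius $D^{-C_1}$, with $C_1$ independent of $r$ and $q$, on which the factor involving $r$ is at least $e^{-CL_i}$.

In the $+$ case, apply Condition 1 with $R=\sqrt{L_i}$. By (P3) and (P1), there is $x_*$ with
$$
|x_*|\le R,\qquad|\det\nabla f_0(x_*)|\ge D^{-C},\qquad|r(x_*)|\ge e^{-CL_i}.
$$
Since $\nabla f_0$ is bounded, its least singular value at $x_*$ is at least $D^{-C}$. Since $\nabla f_0$ is Lipschitz, the inverse function theorem gives a ball $V$ of radius $D^{-C}$ about $x_*$ with the following property: the image of any ball of radius $\rho$ in $V$ contains a ball of radius $\rho D^{-C}$. On $V$ we have $\varphi\ge e^{-CL_i}$. So (P2) gives a ball $U\subset V$ on which $|r\varphi|\ge e^{-CL_i}$.

In the $-$ case, fix a point where $\nabla f_0$ is non-singular. The image of the unit ball about that point contains a fixed ball $V$. By (P1) to (P3), $|r\varphi|\ge e^{-CL_i}$ on a ball of radius $D^{-3}$ in $V$. Since $f_0$ is Lipschitz, the preimage of this ball contains a ball $U$ of radius $D^{-4}$, lying in a fixed bounded set.

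Put $C'=C_1+C_*+1$. The ball $U$ contains $D^{C_*}$ balls of radius $D^{-C'}$ at mutual distances at least $D^{-C'}$. Apply $(*)$ within their images under $f_0$ in the $+$ case, and to the balls themselves in the $-$ case. Each ball then contains a point where
$$
|A_j(x,f_0(x))|\ge\exp(-CL_i-n\log^CD).
$$
By (2), the right side is at least $e^{-D^2}$.

Set $\Theta_i=n\log^CD$ for $i<k$ and $\Theta_k=CD$, with $C$ large enough. By Lemma 8, (2) and (5), outside one event of probability $e^{-D}$ we have, for all unit $r$ and $q$,
$$
\max_{[-D,D]^d}|\Gamma|\ge e^{-\Theta_i},\qquad\operatorname{Lip}(\Gamma)\le e^{\Theta_i}. \tag{6}
$$

**Step 4: conditioning.** Let $l=\lceil5\Theta_i\rceil$. Given $r$ and $q$, choose a bump of level $l$ that equals $1$ at the maximizer in (6). On the support of this bump, $\Gamma$ has constant sign and modulus at least $e^{-\Theta_i}/2$. The derivative of $\Lambda_i(r,q)$ with respect to the first coordinate of its coefficient therefore has modulus at least
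$$
s=\tfrac12\gamma_l2^{-ld}e^{-\Theta_i}\ge\exp(-C\Theta_i\sqrt{\log D}).
$$

Condition on everything except the first coordinates of the coefficients of level $l$. There are $M\le e^{C\Theta_i}$ such coordinates. The matrix of $\Lambda_i$ is polynomial in them, of degree at most $Cn$, and has norm at most $e^{C\Theta_i}$. By (3), Lemma 7 applies to this matrix or its transpose. We have just shown that (6) implies membership in the set $\mathcal G$ of that lemma.

Take $t=\exp(-C\Theta_i\sqrt{\log D})$ with $C$ large. The probability that (6) holds and $\sigma_i\le t$ is then at most $D^{-2}$. This proves (4). ∎

### C.4 Proof of Proposition 3

We first show that the Fourier features reproduce the required monomials. Let $y^J$ be a monomial on $\mathbb R^{kp}$ of degree at most $Cn$, and let $\Omega$ be the net of frequencies in the unit ball.

By (P2), the supremum on that ball of a polynomial $P$ of degree at most $D$ is at most $2\max_\Omega|P|$. By (P3), (2) and the Hahn–Banach theorem, there are real weights $c_\omega$ such that, for all such $P$,
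$$
\partial^JP(0)=\sum_{\omega\in\Omega}c_\omega P(\omega),\qquad\sum_\omega|c_\omega|\le e^{CD}.
$$
Apply this to the Taylor polynomial of $\omega\mapsto e^{\mathrm i\omega\cdot y}$. For $y$ in a fixed bounded set, its remainder on the unit ball is at most $C^D/D!$. Moreover,
$$
\mathbb E\,e^{\mathrm i\omega\cdot(y+\tau\epsilon')}=e^{-\tau^2|\omega|^2/2}e^{\mathrm i\omega\cdot y}.
$$
Rescaling the weights and taking real parts, we obtain a real vector $w_J$ with
$$
|w_J|\le e^{CD},\qquad\big|\mathbb E[w_J\cdot\psi(y+\tau\epsilon')]-y^J\big|\le e^{CD}D^{-D}, \tag{7}
$$
uniformly over all possible sensor values $y$.

Suppose first that $k=\lfloor d/p\rfloor+1$, and apply Proposition 4 with $u_0=\mu$.

(i) Let $\mathsf Vu$ be the vector with entries $\int u(x)\,\mathbb E[y_{1:k}^J\mid x_1=x]\,dx$, where $y^J$ runs over the monomials of $\mathcal Q_k^+$. Then $\|\mathsf V\|\le e^{Cn}$. For unit $r\in\mathcal P_D$ we have $|\mathsf V(r\varphi)|\ge\sigma_k^+$ and $\|r\varphi\|\le e^{CD}$. So the pseudoinverse gives a linear map $\mathsf E_0$ with
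$$
\mathsf E_0\mathsf V(r\varphi)=r\varphi,\qquad\|\mathsf E_0\|\le e^{CD}/\sigma_k^+ .
$$
By Lemma 5(a),
$$
\|\mathsf E_0\mathsf{VS}\nu-\mathsf S\nu\|\le(1+\|\mathsf E_0\|\,\|\mathsf V\|)\,C^DD^{-D/2}\|\nu\| .
$$
The matrix $W$ with rows $w_J$ satisfies $\|W\|\le e^{CD}$ and $\|W\mathsf F-\mathsf V\|\le e^{CD}D^{-D}$, by (7). Take $\mathsf E=\mathsf E_0W$.

(ii) The functional $r\mapsto\int r\varphi\,d\nu$ on $\mathcal P_D$ has norm at most $e^{CD}\|\nu\|$. It therefore equals $\Lambda_k^-(\cdot,q)$ for some $q=\sum_Jq_Jy^J$ with $|q|\le e^{CD}\|\nu\|/\sigma_k^-$.

Let $\nu_q$ be the law of $f_0(x_k)$ weighted by $q(y_{1:k})$. Then $\|\nu_q\|\le e^{Cn}|q|$, and Lemma 5(b) applies to $\nu_q-\nu$. For $w=\sum_Jq_Jw_J$, the estimate (7) gives $\|\mathsf Rw-\mathsf S\nu_q\|\le e^{CD}D^{-D}|q|$. These bounds prove (ii).

For a longer window, put $k_0=\lfloor d/p\rfloor+1$. Use only the first $k_0$ observations in (i). Use only the last $k_0$ in (ii), with $u_0=\mathsf T_{a_0}^{k-k_0}\mu$. ∎

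### C.5 Proof of Theorem 1

(a) Apply Proposition 3(i) with a deterministic net of at most $D^C$ frequencies. The features are bounded, so $|\mathsf F(u-u')|\le D^C\delta$. Hence
$$
\|u-u'\|\le\kappa_D\big(D^C\delta+2D^{-D/2}\big).
$$
Take $D=\lceil3\log(1/\delta)/\log\log(1/\delta)\rceil$. For small $\delta$ we have $D^{-D/2}\le\delta$ and $\log(\kappa_DD^C)\le C\log(1/\delta)/\sqrt{\log\log(1/\delta)}$.

(b) For $r\in\mathcal P_D$, let $\nu=r\,1_Z\,dz$ and $u=\mathsf S\nu$. Let $\chi_{\mathbf a}$ be the signed law of $(g(x_1),\dots,g(x_k))$ obtained from the initial density $u$ and the actions $\mathbf a$. It is supported in a fixed ball, with $\|\chi_{\mathbf a}\|\le\|u\|$ and $\mathsf O_k^{\mathbf a}u=\varphi_\tau*\chi_{\mathbf a}$.

Require $\nu(Z)=0$, and $\int P\varphi_\tau\,d\chi_{\mathbf a}=0$ for every $\mathbf a$ and every polynomial $P$ of degree at most $L$. These are at most $1+|\mathcal A|^{k-1}(L+1)^{kp}$ linear conditions on $r$. For $L=\lfloor cD^{d/(kp)}\rfloor$, with $c$ small and $D$ large, they have a non-zero solution. Normalize it so that $\|\nu\|=2$. Then $u$ is a difference of two beliefs. Lemma 5(b), applied in $\mathbb R^{kp}$ after rescaling by $\tau$, gives
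$$
\max_{\mathbf a}\|\mathsf O_k^{\mathbf a}u\|\le C^LL^{-L/2}\|u\| . \tag{8}
$$

Next we bound $\|u\|$ from below. Since $\int_Z|r|=2$, we have $\int_Zr^2\ge c$. Also $|r|\le C$ on half of $Z$, so the coefficients of $r$ are at most $C^D$ by (P1) and (P3). Obtain $\tilde r$ from $r$ by replacing each monomial $z^\alpha$ with $\mathrm{He}_\alpha$. Then $\varphi*\tilde r=r$, and the Cauchy–Schwarz inequality gives
$$
c\le\int_Zr^2=\int\tilde r\,u\le\|u\|^{1/2}\Big(\int\tilde r^2|u|\Big)^{1/2}\le\|u\|^{1/2}D^{CD}.
$$
Thus $\|u\|\ge D^{-CD}$.

If (1) held, then (8) would give
$$
D^{-(1-\beta)CD}\le\|u\|^{1-\beta}\le K\big(C^LL^{-L/2}\big)^\beta
$$
for all large $D$. For $\beta=1$ this fails because $L\to\infty$. For $kp=d$ it fails when $\beta$ is near $1$, because $L\sim cD$. For $kp<d$ it fails for every $\beta>0$, because $L/D\to\infty$. ∎

### C.6 Proof of Theorem 2

Write $X\lesssim Y$ for $X\le N^{o(1)}Y$, with a deterministic factor that does not depend on the policy, the initial law or the time. For operator-valued functions, put
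$$
\|X\|_*=\int\sup_a\|X(o,a)\|\,do .
$$
Since $g$ is bounded, $\|\mathsf A\|_*\le C$. Since $f$ is bounded, there are $c_0\in(0,1)$ and a probability density $u_*$ such that
$$
\varphi(\cdot-f(x,a))\ge c_0u_*\qquad\text{for all }x,a. \tag{9}
$$
In particular, $\mu$ exists and is unique, and the blind chain forgets its initial state at rate $(1-c_0)^t$.

**Step 1: the frequencies.** Let $D=\lceil3\log N/\log\log N\rceil$. Then $\kappa_D=N^{o(1)}$, and for large $N$ we have $D\le\ell$ and $\kappa_DD^{-D/2}\le1/N$.

The unit ball can be covered by $CD^{2kp}$ of its subsets, each with diameter at most $1/(2D^2)$ and Gaussian measure at least $cD^{-2kp}$. The probability that one of them contains no frequency is at most $CD^{2kp}e^{-c\ell^2}\le1/(2N)$. Outside this event, Proposition 3 applies. We condition on such frequencies.

**Step 2: the moments.** Expand $\hat\Sigma(o,a)$ in real orthonormal bases for the ranges of $K_O$ and $K_A$. Each of the $\ell^C$ coefficients computed in S1 is an average of a function of $2k+1$ consecutive time steps, bounded by $\ell^C$.

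By (9), the Doob martingale of the corresponding sum has increments at most $\ell^C$, and the mean of the sum is within $\ell^C$ of its stationary value. By Azuma's inequality and a union bound, with probability at least $1-1/(2N)$ all coefficients are within $\ell^CN^{-1/2}$ of their stationary means.

Because the policy is blind, the stationary means of $\hat v$, $\hat\Sigma$ and $\hat\Sigma(o,a)$ are obtained from $\mathsf F\mu$, $\mathsf{FR}$ and $\mathsf{FA}(o,a)\mathsf R$ by two substitutions.

- Each $\mathsf T_a$ is replaced by $\int K_A(a,a')\mathsf T_{a'}\,\varrho(da')$. For finite $\mathcal A$ this changes nothing. Otherwise, Condition 2 makes $a\mapsto\varphi(\cdot-f(x,a))$ a holomorphic $L^1$-valued function, bounded uniformly in $x$. Its Chebyshev series converges geometrically, and $|K_A|\le\ell^C$. The operator error is therefore at most $\ell^Ce^{-c\ell^2}$.
- In the middle factor, $\varphi_\tau(\cdot-g(x))$ is replaced by its projection under $K_O$. On the cube, this Gaussian is within $Ce^{-c\ell^2}$ of its periodization, whose omitted Fourier coefficients have absolute sum at most $\ell^Ce^{-c\ell^2}$. Including the tail outside the cube, the $L^1(do)$ error is at most $\ell^Ce^{-c\ell^2}$, uniformly in $x$.

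Summing over the $\ell^C$ matrix entries gives
$$
|\hat v-\mathsf F\mu|+\|\hat\Sigma-\mathsf{FR}\|+\|\hat\Sigma(\cdot,\cdot)-\mathsf{FAR}\|_*\lesssim N^{-1/2}. \tag{10}
$$

Each $\mathsf Rw$ equals $\mathsf S\nu$ for some $\nu$ with $\|\nu\|\le\ell^C|w|$. So Proposition 3(i) gives $\|\mathsf{EFR}-\mathsf R\|\lesssim1/N$. Together with (10), this yields
$$
\hat\Sigma(o,a)=\mathsf{FA}(o,a)\mathsf E\hat\Sigma+\Delta(o,a),\qquad\|\Delta\|_*\lesssim N^{-1/2}. \tag{11}
$$

**Step 3: one update.** Put $\hat\Sigma^\dagger=\hat\Sigma^\top(\hat\Sigma\hat\Sigma^\top+\lambda^2I)^{-1}$ and $\Pi=\hat\Sigma\hat\Sigma^\dagger$. The singular value decomposition gives
$$
0\preceq\Pi\preceq I,\qquad\|(I-\Pi)\hat\Sigma\|\le\lambda,\qquad\|\hat\Sigma^\dagger\|\le1/\lambda,\qquad\|\hat\Sigma^\dagger\hat\Sigma\|\le1 .
$$
By Proposition 3(ii) and (10), for every $\nu$ there is $w$ with $|w|\lesssim\|\nu\|$ and $|\mathsf{FS}\nu-\hat\Sigma w|\lesssim N^{-1/2}\|\nu\|$.

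Now let $v=\mathsf{FS}\nu+\xi$, for any vector $\xi$. Since $\lambda\ge N^{-1/2}$, these bounds and Proposition 3(i) imply
$$
\|\mathsf E\Pi v-\mathsf S\nu\|\lesssim\lambda\|\nu\|+|\xi|,\qquad|\hat\Sigma^\dagger v|\lesssim\|\nu\|+|\xi|/\lambda . \tag{12}
$$
By (11),
$$
\hat W(o,a)v=\mathsf{FA}(o,a)\mathsf E\Pi v+\Delta(o,a)\hat\Sigma^\dagger v . \tag{13}
$$

**Step 4: short runs from $\mu$.** By conditioning on its internal randomness, we may take the policy to be deterministic. Define $v_1=\hat v$ and $v_{t+1}=\hat W(o_t,a_t)v_t$. Write $\mu=\mathsf S\nu_1$ with $\nu_1$ a probability measure, and put $\nu_1^*=\nu_1$ and $\xi_1=\hat v-\mathsf F\mu$. Define recursively
$$
\nu_{t+1}=f(\cdot,a_t)_\#(\mathsf M_{o_t}\mathsf E\Pi v_t),\qquad
\nu^*_{t+1}=f(\cdot,a_t)_\#(\mathsf M_{o_t}\mathsf S\nu_t^*),\qquad
\xi_{t+1}=\Delta(o_t,a_t)\hat\Sigma^\dagger v_t .
$$
By (13), $v_t=\mathsf{FS}\nu_t+\xi_t$. The measure $\nu_t^*$ is non-negative, and its mass is the true density of $o_{1:t-1}$. Put
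$$
\delta_t=\int\|\nu_t-\nu_t^*\|\,do_{1:t-1},\qquad e_t=\int|\xi_t|\,do_{1:t-1}.
$$

Pushforward does not increase total variation, whichever action is chosen, and $\int\|\mathsf M_ou\|\,do=\|u\|$. So (10) to (12) give, for some $\kappa=N^{o(1)}$,
$$
\delta_{t+1}\le\delta_t+\kappa\big(\lambda(1+\delta_t)+e_t\big),\qquad
e_{t+1}\le\kappa N^{-1/2}\big(1+\delta_t+e_t/\lambda\big),
$$
with $\delta_1=0$ and $e_1\le\kappa N^{-1/2}$.

For large $N$ we have $3\kappa N^{-1/2}\le\lambda$ and $3\kappa\lambda(\ell^2+2)\le1$. Induction then gives $e_t\le\lambda$ and $\delta_t\le3\kappa\lambda(t-1)$ for all $t\le\ell^2+2$.

The first coordinate of $\mathsf{FS}\nu$ is $\nu(Z)$. Replace the policy's action at time $t$ by $a_0$, which does not affect $o_{1:t}$. The first coordinate of $v_{t+1}$ is then within $\delta_{t+1}+e_{t+1}\lesssim\lambda$ of the density of $o_{1:t}$, in $L^1$. Taking the positive part does not increase this error.

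For non-negative functions $h,h'$,
$$
\|h\|\cdot\Big\|\frac{h'}{\|h'\|}-\frac h{\|h\|}\Big\|\le2\|h'-h\| .
$$
If $h'=0$, this holds with any density in place of $h'/\|h'\|$. Apply the inequality in the variable $o_t$ and integrate over $o_{1:t-1}$. We obtain
$$
\mathbb E^\pi_{x_1\sim\mu}\|\hat P_t-P_t\|\lesssim\lambda\qquad(t\le\ell^2+1). \tag{14}
$$

**Step 5: long runs.** Let $t\ge\ell^2+2$, so that $t_0=t-\ell^2\ge2$. Condition on $o_{1:t_0-1},a_{1:t_0-1}$. Then $x_{t_0}$ has a density $u\in\mathcal B$, and the later actions follow a policy of the observations from time $t_0$ onward. Let $P_t'$ be the prediction of the exact filter restarted at time $t_0$ from $\mu$.

If $x_{t_0}$ had density $\mu$, then (14) would bound $\mathbb E\|\hat P_t-P_t'\|$. To change the initial density, note that $u(x)/\mu(x)\le e^{2b|x|+b^2/2}$. This ratio is $N^{o(1)}$ for $|x|\le\ell^{2/3}$, and $u$ gives mass at most $1/N$ to the complement. Hence
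$$
\mathbb E\|\hat P_t-P_t'\|\lesssim\lambda .
$$

It remains to compare the exact filters started from $u$ and from $\mu$. By convexity, $\mathrm{KL}(u\,\|\,\mu)\le2b^2$. By the chain rule, conditioning both filters on an observation does not increase their expected relative entropy. Both filters then apply the same transition kernel. By (9), it is a mixture of a constant kernel, with weight $c_0$, and another Markov kernel. Convexity and data processing show that it contracts relative entropy by a factor $1-c_0$. Pinsker's inequality now gives
$$
\mathbb E\|P_t'-P_t\|\le2b(1-c_0)^{\ell^2/2}\le1/N .
$$

The total error is at most $N^{o(1)}\lambda\le N^{-1/2+\eta}$ for large $N$. Finally, the distance between two trajectory laws generated with the same policy is at most the sum of the expected distances between their one-step conditional densities. This gives the bound $HN^{-1/2+\eta}$. ∎
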